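# Tuning Only Instance Normalization Requires Exponential Width for Uniform Approximation by Two Random Convolutional Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Two frozen random convolutional layers of polynomial width can represent a target layer when only their normalization parameters are tuned (Burkholz, 2024). This result treats normalization statistics as constants. We show that it does not extend to instance normalization, which computes them from the input. Consider Gaussian weights, circular padding, no stability constant, and a target that is itself instance normalized and merely selects one of $n$ input channels. Restrict to inputs on which the target response carries at least a fraction $\kappa^{-2}$ of the energy, where $\kappa\gtrsim\log n$. For standard activations and every fixed worst-case error below that of the zero function, the required width is
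$$(1+\kappa/n)^{\Theta(n)}.$$
This holds from image size $3\times3$ onward for a pointwise first layer, and on sufficiently large images otherwise. The lower bound allows any continuous activation, unbounded parameters and a trained second layer. The same law holds for Batch Normalization in training mode on worst-case batches of size at least three. In contrast, if hidden channels share their statistics in groups of $g\ge2$, polynomial width achieves every error above $1/(2g-1)$.

## 1 Introduction

A normalization layer standardizes each channel and then applies a learned scale and shift. Frankle et al. (2021) found that learning these parameters alone gives random CNNs substantial accuracy. Giannou et al. (2023) and Burkholz (2024) explained this by constructing two random layers that represent one target layer, with about one hidden channel per target weight.

These constructions absorb means and variances into the scales and shifts. That is exact for Batch Normalization (BN) at inference. Burkholz (2024, Section 2.1) also lists instance normalization (IN; Ulyanov et al., 2016) among the methods covered, and states that an explicit treatment of the statistics would leave the theory unchanged. The extension matters, because normalization parameters are often tuned alone while the statistics are computed from the input, as in style transfer (Dumoulin et al., 2017) and test-time adaptation (Wang et al., 2021).

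We determine how far the two-layer result extends in this direction. An IN layer cannot represent a plain convolution, since it discards contrast. We therefore normalize the target too. One hidden channel with a *trained* filter then suffices. With *frozen* filters, the cost turns out to be exponential.

**Contributions** For two layers with Gaussian weights, circular padding and no stability constant, we prove the following statements about worst-case error. 1) For pointwise targets and $\kappa\gtrsim\log n$, any fixed improvement on the zero function requires width $(1+\kappa/n)^{\Omega(n)}$. Large images are needed only if the first layer is not pointwise. 2) A construction matches this bound up to the constant in the exponent. 3) Both bounds transfer to BN with the statistics of the current batch, for batch size at least three. 4) Sharing statistics between just two hidden channels reduces the width to a polynomial for every error above $1/3$.

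### 1.1 Related work

**Training only normalization** Burkholz (2024) and Giannou et al. (2023) are closest to our work. Their two-layer theorems for fixed statistics are unaffected. We are not aware of an earlier superpolynomial width requirement for their construction, or of an exponential separation between instance and group normalization.

**Input-dependent statistics** Labatie et al. (2021) observe that IN fixes the output statistics and so cannot express the identity. Our targets satisfy this constraint. Ni et al. (2026) show that layer normalization with affine parameters, placed before the activation of a shallow network with trained weights, costs at most two additional units. Wu & He (2018) introduce group normalization and report that two channels per group already perform much better than IN. Daneshmand et al. (2021) prove that batch statistics orthogonalize representations, an effect related to the distortion we study. Proposition 2.7 uses the known degeneration of normalization over two values to a sign function (Yang et al., 2019).

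**Random features** Lower bounds for random features typically show that a target class is far from every low-dimensional function space (Yehudai & Shamir, 2019; Hsu et al., 2021). No such argument can work here. Our pointwise targets are the normalized elements of one $n$-dimensional space, so $n$ linear features represent all of them. We use the geometry of the IN features instead. Our upper bounds sample an integral representation, as in Rahimi & Recht (2008). Complex-analytic interpolation bounds like ours are also used in population recovery (Polyanskiy et al., 2017).

## 2 Approximation with input-dependent statistics

We test the source network on sinusoidal images, on which IN keeps only the phase of each filter response. After averaging, the source becomes the gradient of a signed sum of distances in the plane, and approximating the target forces this gradient to point outward. We show that this is incompatible with the smoothness of the average unless the source is very wide.

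### 2.1 Background and notation

A channel is a function $y:\mathbb Z_P^2\to\mathbb R$, where $P\ge3$. We write $\langle y\rangle$ for its mean, $y^\circ=y-\langle y\rangle$ and $\|y\|^2=\langle y^2\rangle$. An input $x$ has $n\ge3$ channels and energy $\|x\|^2=\sum_j\|x_j\|^2$.

Layer $l\in\{1,2\}$ has a fixed set of $k_l$ kernel offsets that includes $0$. A first-layer filter $v=(v_q)\in\mathbb R^{nk_1}$ acts by $(v*x)(p)=\sum_qv_q\cdot x(p-q)$. It is *pointwise* if only $v_0$ is nonzero, and we then identify it with $v_0$. Padding is circular, and is irrelevant when $k_1=k_2=1$. Define
$$\mathrm{IN}(y)=\frac{y^\circ}{\sqrt{\|y^\circ\|^2+\eta}},\qquad 0/0:=0.$$
The stability constant is $\eta=0$ unless stated otherwise.

A target channel is $\mathcal T_t(x)=\mathrm{IN}(t*x)$ for a unit vector $t\in\mathbb R^{nk_1}$. A source of width $m$ has $c_2$ output channels
$$\mathcal S_i(x)=\gamma_i^{(2)}\,\mathrm{IN}\Big(\sum_{J=1}^m u_{iJ}*\phi\big(\gamma_J\,\mathrm{IN}(v_J*x)+\beta_J\big)\Big)+\beta_i^{(2)}.\tag{1}$$
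All filter entries are independent standard Gaussians. For $\eta=0$, this is equivalent to He normal initialization.

The target is discontinuous where its response vanishes, so we exclude weak responses. For $\kappa\ge1$, let
$$\mathcal D_\kappa(t)=\{x\ne0:\ \|x\|\le\kappa\|(t*x)^\circ\|\},\qquad \mathrm{err}(\mathcal S_i,t)=\sup_{x\in\mathcal D_\kappa(t)}\|\mathcal S_i(x)-\mathcal T_t(x)\|.$$
The zero function has error $1$. A nonzero centered image lies in $\mathcal D_{\sqrt n}(t)$ exactly when its response variance under $t$ is at least the average over all unit filters. Our bounds depend on
$$H=n\log(1+\kappa/n),$$
which is of order $\kappa$ when $\kappa\le n$.

### 2.2 The width of two instance-normalized layers

Fix a pointwise target $t$ and $\epsilon\in(0,1)$. For $\zeta\in\mathbb C$, write $\mathrm{ph}(\zeta)=\zeta/|\zeta|$, with $\mathrm{ph}(0)=0$. Define the closed convex cone
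$$\mathcal K=\{\zeta:|\mathrm{Im}\,\zeta|\le\alpha\,\mathrm{Re}\,\zeta\},\qquad\alpha=\epsilon/\sqrt{1-\epsilon^2}.$$
Put $v_J^+=\sum_qv_{Jq}$. Almost surely $t\cdot v_J^+\ne0$, and we set
$$w_J=\frac{v_J^+}{t\cdot v_J^+}-t\ \in t^\perp.$$
Given the first layer, call the image size $P$ *feasible* if some continuous $\phi$, some $\eta\ge0$, some second layer and some normalization parameters achieve error at most $\epsilon$.

**Lemma 2.1** (Reduction to phases). *Let $\kappa\ge2$. Suppose that infinitely many sizes are feasible, or that $k_1=1$ and one size is feasible. Then there is a nonzero $b\in\mathbb R^m$ such that*
$$\bar\zeta\sum_Jb_J\,\mathrm{ph}(\zeta+a\cdot w_J)\in\mathcal K\tag{2}$$
*for all nonreal $\zeta$ with $|\zeta|\ge2/\kappa$ and all real vectors $a\in t^\perp$ with $|a|\le1$.*

Averaging (2) over $a$ leads to the following problem in the plane. We identify gradients with complex numbers.

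**Lemma 2.2** (Outward gradients limit analytic continuation). *Let $\rho:\mathbb R\to\mathbb R$ be even, continuous and compactly supported, and let $\Phi(\zeta)=\int|\zeta-\theta|\rho(\theta)\,d\theta$. Assume that $\bar\zeta\,\nabla\Phi(\zeta)\in\mathcal K$ for $|\zeta|\ge1$. Let $N>1$, and put $f(R)=\Phi(R)-\Phi(1)$ for real $R$. Suppose that $f(N)>0$ and that $f|_{[-N,N]}$ extends holomorphically to a neighborhood of the closed disc of radius $N$, with $|f|\le Bf(N)$ on that disc. Then $N\le C(1+\log B)$, where $C$ depends only on $\epsilon$.*

**Theorem 2.3** (Necessary width). *For every $\epsilon\in(0,1)$ there are $c,C>0$ such that the following holds. Let $t$ be pointwise, $\kappa\ge C\log n$ and $m\le e^{cH}$. With probability at least $1-3e^{-cH}$ over the first layer, there is $P_0$ such that*
$$\mathrm{err}(\mathcal S_i,t)>\epsilon$$
*for all $P\ge P_0$, all continuous $\phi$, all $\eta\ge0$, all second layers and all normalization parameters. If $k_1=1$, one can take $P_0=3$.*

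For $\eta=0$, the hard inputs can be rescaled to have entries in $[-1,1]$. For $\eta>0$, the proof uses inputs of arbitrarily high contrast.

Call $\phi$ *admissible* if it is continuous and has a nonzero derivative at some point. Examples are the identity, ReLU, LeakyReLU, tanh and sigmoid.

**Theorem 2.4** (Sufficient width). *Let $\phi$ be admissible, let $\epsilon,\delta\in(0,1)$, and fix unit targets $t_1,\dots,t_{c_2}\in\mathbb R^{nk_1}$. There is $C=C(\epsilon,\delta,k_1,k_2)$ such that, if $m\ge(c_2ne^H)^C$, the following holds with probability at least $1-\delta$. For every $P$, the normalization parameters can be chosen so that $\mathrm{err}(\mathcal S_i,t_i)\le\epsilon$ for all $i$.*

For one pointwise target and $\kappa\ge C\log n$, the width is therefore $e^{\Theta(H)}$. This is $e^{\Theta(\sqrt n)}$ at $\kappa=\sqrt n$ and $e^{\Theta(n)}$ at $\kappa=n$. With fixed hidden statistics, pointwise kernels and linear activation, $n$ channels give zero error, because $n$ Gaussian filters span $\mathbb R^n$.

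**Does this affect Batch Normalization?** In training mode, BN averages over the batch as well as over pixels. It is IN with one more axis, on which the convolutions do not act. We define $\mathcal D_\kappa(t)$ and the error with these averages, so that the supremum runs over batches.

**Corollary 2.5.** *Theorems 2.3 and 2.4 hold when source and target use training-mode BN with any fixed batch size of at least three. The lower bound then holds for all image and kernel sizes.*

### 2.3 Sharing statistics between channels

We now replace only the hidden IN in (1) by group normalization. The hidden channels are split into fixed groups of size $g$, and each group is standardized by one mean and one variance, computed over its channels and pixels.

**Theorem 2.6** (Polynomial width with groups). *Let $g\ge2$, $1/(2g-1)<\epsilon<1$ and $\delta\in(0,1)$, and let $\phi$ be admissible. There is $C=C(\epsilon,\delta,g,k_1,k_2)$ such that the conclusion of Theorem 2.4 holds for the grouped source whenever $g$ divides $m$ and $m\ge Cc_2^3n^2\kappa^2\log(2m)$.*

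For example, take one pointwise target, $\epsilon=0.4$ and $\kappa=n$. Groups of one need $e^{\Omega(n)}$ channels, whereas groups of two need $O(n^4\log n)$.

### 2.4 A limit at every depth

The exponential bound concerns two layers. A weaker obstruction holds for any computation that follows the first normalization.

**Proposition 2.7.** *Let $n\ge4$, $\kappa\ge2$ and $\eta=0$, let $P$ be even, and let $t$ be pointwise. With probability at least $1-2m/(\kappa\sqrt{n-3})$, every function of $(\mathrm{IN}(v_J*x))_{J\le m}$ has error at least $1$ on $\mathcal D_\kappa(t)$.*

**Implications.** Letting $\kappa\to\infty$ shows that, in this setting, exact representation is almost surely impossible at every finite width and depth, unless a connection bypasses the first normalization.

## 3 Conclusions

The efficiency of the two-layer construction depends on how the normalization statistics are obtained. Fixed statistics allow exact representation at polynomial width. Statistics computed separately for each channel force exponential width for any fixed nontrivial error. Statistics shared by $g\ge2$ channels allow every error above $1/(2g-1)$ at polynomial width.

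Our bounds concern worst-case inputs, and the constants are not optimized. We leave open the width required for a fixed $\eta>0$ on bounded inputs, and whether additional layers restore polynomial width on $\mathcal D_\kappa(t)$.

## A Appendix

### A.1 Proof of Lemma 2.1

**Sinusoidal inputs.** Let $\omega=2\pi/P$. For a complex scalar or vector $z$, put $x^z(p)=\sqrt2\,\mathrm{Re}(ze^{i\omega p_1})$. Since $P\ge3$, this image is centered and $\|x^z\|=|z|$. With bilinear dot products,
$$v_J*x^z=x^{\hat v_J\cdot z},\qquad\hat v_J=\sum_qv_{Jq}e^{-i\omega q_1}.$$
Take $z=e^{i\psi}(\zeta t+a)$, with $\psi$ real and $\zeta,a$ as in the lemma. Then $|z|^2\le|\zeta|^2+1\le\kappa^2|\zeta|^2$, so $x^z\in\mathcal D_\kappa(t)$.

The Fourier coefficient $\mathcal F(y)=\sqrt2\langle ye^{-i\omega p_1}\rangle$ vanishes on constants. It satisfies $\mathcal F(x^\xi)=\xi$, and $|\mathcal F(y)|\le\|y\|$ for real $y$. For a source of error at most $\epsilon$, define
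$$\Psi_J(\xi)=\gamma_i^{(2)}\mathcal F\big(u_{iJ}*\phi(\gamma_Jx^\xi+\beta_J)\big),\qquad G(z)=\sum_J\Psi_J\big(\mathrm{ph}(\hat v_J\cdot z)\big).$$
If $\eta=0$, then $\mathcal F(\mathcal S_i(x^z))$ is a nonnegative multiple of $G(z)$, and it lies within $\epsilon$ of $\mathrm{ph}(t\cdot z)$. If $\eta>0$, the same is true of $\lim_{r\to\infty}\mathcal F(\mathcal S_i(rx^z))$. Indeed, the hidden and target normalizations converge to their versions with $\eta=0$, and the remaining maps are continuous. In both cases,
$$\overline{t\cdot z}\;G(z)\in\mathcal K\setminus\{0\}.\tag{3}$$

**Removing the activation.** We average over the phase $\psi$, as in the classical describing-function method. Each $\Psi_J$ is continuous and $\Psi_J(0)=0$. Hence there is $b_J\in\mathbb C$ such that
$$\frac1{2\pi}\int_0^{2\pi}e^{-i\psi}\Psi_J(e^{i\psi}\xi)\,d\psi=b_J\xi\qquad\text{for }|\xi|\in\{0,1\}.$$
Averaging (3) gives
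$$\bar\zeta\sum_Jb_J\,\mathrm{ph}\big(\hat v_J\cdot(\zeta t+a)\big)\in\mathcal K.$$
The real part is strictly positive, so $b\ne0$.

If $k_1=1$, then $\hat v_J=v_J^+$. Otherwise, normalize $|b|=1$ and let $P\to\infty$ along feasible sizes for which $b$ converges. Then $\hat v_J\to v_J^+$. The phases converge because
$$v_J^+\cdot(\zeta t+a)=(t\cdot v_J^+)(\zeta+a\cdot w_J)\ne0$$
for nonreal $\zeta$. Absorbing the sign of $t\cdot v_J^+$ into $b_J$ yields (2) with a nonzero complex $b$.

**Real coefficients.** Applying (2) at $\bar\zeta$ and conjugating shows that $\bar b$ also satisfies (2). So does $\mathrm{Re}\,b$. If $\mathrm{Re}\,b=0$, then both $b$ and $-b$ satisfy (2). The sum in (2) then vanishes, and $ib$ is a nonzero real solution. □

### A.2 Proof of Lemma 2.2

The function $\Phi$ is $C^1$, with $\nabla\Phi(\zeta)=\int\mathrm{ph}(\zeta-\theta)\rho(\theta)\,d\theta$. Put
$$\Lambda=e^{\pi\alpha},\qquad\nu=\frac1{2\Lambda^2},\qquad R_2=2\Lambda^2,\qquad R_3=2\Lambda^3.$$

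**Step 1: Comparing directions.** Outside the unit disc, $\Phi$ is nondecreasing along rays. Moreover,
$$\Phi(\zeta')\ge\Phi(\zeta)\qquad\text{if }|\zeta|\ge1\text{ and }|\zeta'|\ge\Lambda|\zeta|.\tag{4}$$
To see this, join the points by the spiral $\zeta_s=\zeta e^{s(L+i\psi)}$, $s\in[0,1]$, where $L\ge\pi\alpha$ and $|\psi|\le\pi$. If $\bar\zeta_s\nabla\Phi(\zeta_s)=A_1+iA_2$, then
$$\tfrac d{ds}\Phi(\zeta_s)=LA_1+\psi A_2\ge(L-\pi\alpha)A_1\ge0.$$
Define
$$S(R)=\frac12\int_0^\pi\Phi(Re^{i\psi})\sin\psi\,d\psi-\Phi(1).$$
For $R\ge1$ we obtain
$$S'(R)\ge0,\qquad0\le f(R)\le S(\Lambda R),\qquad S(R)\le f(\Lambda R).\tag{5}$$

**Step 2: Subquadratic growth.** Direct integration gives
$$k(R,\theta):=\frac12\int_0^\pi|Re^{i\psi}-\theta|\sin\psi\,d\psi=\begin{cases}R+\theta^2/(3R),&|\theta|\le R,\\ |\theta|+R^2/(3|\theta|),&|\theta|\ge R.\end{cases}$$
This kernel is $C^2$ in $R>0$ and satisfies $2k-R^2\partial_R^2k=2\max(R,|\theta|)$. Since $\rho$ is even, $\Phi(R)=\int\max(R,|\theta|)\rho(\theta)\,d\theta$. Hence $2S-R^2S''=2f$. For $U(R)=(RS(R))'/R^2$, this reads
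$$U'(R)=-2f(R)/R^3.\tag{6}$$
By (5) and (6), $U$ is nonnegative and nonincreasing on $[\Lambda,\infty)$. For $R\ge2\Lambda$ it follows that
$$RS(R)\ge\int_\Lambda^Rr^2U(r)\,dr\ge\tfrac14R^3U(R).\tag{7}$$
Thus, for $R\ge R_2$,
$$f(R)\ge S(R/\Lambda)\ge\frac{R^2U(R)}{4\Lambda^2}.$$
Inserting this into (6) gives $U'\le-\nu U/R$. Together with (7) at $R_2$, we get $U(R)\le4S(R_2)R_2^{\nu-2}R^{-\nu}$. Integrating $(RS)'=R^2U$ yields
$$S(R)\le3S(R_2)(R/R_2)^{2-\nu}\qquad(R\ge R_2).$$
By (5), therefore,
$$0\le f(R)\le S(R_2R)\le3f(R_3)R^{2-\nu}\qquad(R\ge1).\tag{8}$$
Since $f(N)>0$, we have $f(R_3)>0$. Rescale $\rho$ so that $f(R_3)=1$. Then $|f|\le3BN^2$ on the disc.

**Step 3: Analytic continuation.** Let $R_*=(12eR_3^2)^{1/\nu}$. We may assume $N>2R_*$, since otherwise the claim holds. The extension of $f$ is even. Hence $\tilde f(\xi)=f(\sqrt{1-\xi^2})$ is even and holomorphic on $|\xi|\le N/2$, and $\tilde f(0)=0$.

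On the right half of this disc, consider
$$\frac{\tilde f(\xi)}{3(1+\xi)^{2-\nu}}.$$
By (8), its modulus is at most $1$ on the imaginary diameter. On the arc, it is at most $BN^2$. The harmonic function that equals $0$ on the diameter and $1$ on the arc is $\frac4\pi\mathrm{Re}\arctan(2\xi/N)$, which is at most $3|\xi|/N$. Applying the maximum principle to the logarithm of the modulus gives
$$|\tilde f(\xi)|\le12R_*^{2-\nu}(BN^2)^{3R_*/N}\qquad(|\xi|=R_*).$$
By evenness, this holds on the whole circle.

Now apply the maximum principle to the holomorphic function $\tilde f(\xi)/\xi^2$ at $\xi=i\sqrt{R_3^2-1}$, where $\tilde f=1$:
$$R_3^{-2}\le12R_*^{-\nu}(BN^2)^{3R_*/N}.$$
By the choice of $R_*$, this says that $N\le3R_*\log(BN^2)$. Since $B\ge1$, it follows that $N\le C(1+\log B)$. □

### A.3 Proof of Theorem 2.3

Write $h=cH$ and $M=e^h\ge m$, where $c\in(0,1)$ is chosen at the end. If $\kappa\ge(2/c)e^{2/c}\log n$, then $\kappa\ge2$ and $h\ge2\log n$. In particular, $M\ge n^2\ge9$. Define
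$$\ell=\big(2(e^{8h/n}-1)\big)^{-1/2},\qquad r_0=\frac2\kappa,\qquad r_1=\frac\ell4\sqrt{\min(h/n,1)}.$$
Then
$$M^{-4}\le r_1\le\ell/4,\qquad nr_1^2/\ell^2\le h/16.\tag{9}$$

**Step 1: A typical first layer.** The $w_J$ are independent copies of $Z/\tau$, where $Z\sim N(0,I_{n-1})$ and $\tau\sim N(0,1)$ are independent. Markov's inequality gives
$$\Pr(|w_J|<\ell)\le\mathbb E\,e^{\tau^2/4-|Z|^2/(4\ell^2)}=\sqrt2\,e^{-4h(n-1)/n}\le\sqrt2M^{-2}.$$
Also $\Pr(|w_J|>M^3)\le\mathbb E|Z|/M^3\le M^{-2}$. For $J\ne K$, a coordinate of $w_J-w_K$ is Cauchy with scale $2$, so its density is at most $1/(2\pi)$. By a union bound, with probability at least $1-3/M$,
$$\ell\le|w_J|\le M^3\quad\text{for all }J,\qquad|w_J-w_K|\ge M^{-3}\quad\text{for all }J\ne K.\tag{10}$$
Assume (10). By Lemma 2.1, it suffices to rule out a real solution of (2) with $\max_J|b_J|=1$. Suppose that one exists.

**Step 2: The average is analytic.** Let $a$ be uniform in the unit ball of $t^\perp$. Its one-dimensional marginals have density
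$$\sigma(s)=c_n(1-s^2)_+^{(n-2)/2},\qquad\tfrac12\le c_n\le\sqrt n.$$
Put $\theta_J=-a\cdot w_J$ and
$$\Phi(\zeta)=\sum_Jb_J\,\mathbb E_a|\zeta-\theta_J|=\int|\zeta-\theta|\rho(\theta)\,d\theta,\qquad\rho(\theta)=\sum_J\frac{b_J}{|w_J|}\,\sigma\Big(\frac\theta{|w_J|}\Big).$$
The function $\rho$ is even, continuous and compactly supported. By (2) and continuity, $\bar\zeta\nabla\Phi(\zeta)\in\mathcal K$ for all $|\zeta|\ge r_0$.

By (10), $\rho|_{(-\ell,\ell)}$ extends holomorphically to $|\theta|<\ell$. On $|\theta|\le r_1$, (9) gives
$$|\rho|\le m\sqrt n\,e^{h/32}/\ell\le M^3/\ell.$$
On the real line, $\Phi''=2\rho$ and $\Phi'(0)=0$. Hence $R\mapsto\Phi(R)-\Phi(r_0)$ has a holomorphic extension to $|R|<\ell$. If $r_0\le r_1$, the modulus of this extension is at most $r_1M^3/2$ on the disc of radius $r_1$.

**Step 3: The average does not cancel.** Assume that $r_1\ge4r_0$. We have
$$\Phi(r_1)-\Phi(r_0)=\mathbb E_a\int_{r_0}^{r_1}\sum_Kb_K\,\mathrm{sign}(r-\theta_K)\,dr.$$
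Letting $\zeta\to r$ in (2) shows that, for every $a$, the integrand is nonnegative away from its jumps.

Choose $J$ with $|b_J|=1$. By (9) and (10),
$$\Pr\big(\theta_J\in[r_1/2,3r_1/4]\big)\ge\frac{r_1}{8M^3}\Big(1-\frac{r_1^2}{\ell^2}\Big)^{n/2}\ge\frac{r_1e^{-h/16}}{8M^3}\ge r_1M^{-5}.$$
Let $d_0=r_1M^{-10}/4$. The probability that another $\theta_K$ lies within $d_0$ of $\theta_J$ is at most $2d_0m\sqrt nM^3\le r_1M^{-5}/2$.

So, with probability at least $r_1M^{-5}/2$, the interval $[\theta_J-d_0,\theta_J+d_0]$ lies in $[r_0,r_1]$ and contains exactly one jump, of size $2$. Being nonnegative, the integrand is at least $2$ on one half of this interval. Consequently,
$$\Phi(r_1)-\Phi(r_0)\ge r_1^2M^{-15}/4.$$

**Step 4: Conclusion.** Apply Lemma 2.2 to $\zeta\mapsto\Phi(r_0\zeta)$, with $N=r_1/r_0$ and $B=2M^{18}/r_1\le M^{23}$. It gives $r_1/r_0\le C_1h$, where $C_1\ge2$ depends only on $\epsilon$. This inequality is trivial if $r_1<4r_0$, so it holds in all cases.

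With $s=h/n$, it becomes
$$\frac\kappa n\le8C_1s\sqrt{\frac{2(e^{8s}-1)}{\min(s,1)}}\le32C_1se^{4s}.$$
Therefore $1+\kappa/n\le e^{(32C_1+4)s}$, that is, $H\le(32C_1+4)cH$. The choice $c=1/(32C_1+5)$ gives a contradiction. □

### A.4 From averages to finite sources

We treat IN as the case $g=1$ of group normalization. For an input $x$, define a linear map $X$ and a vector $\mu$ by $Xv=(v*x)^\circ$ and $\mu\cdot v=\langle v*x\rangle$. Then
$$\mathrm{tr}(X^*X)+|\mu|^2=k_1\|x\|^2.\tag{11}$$
Let $V=(v_1,\dots,v_g)$ be the filters of a group, with average $v_{\rm av}$. The centered part of its $J$-th standardized channel is
$$F_J^x(V)=\frac{\sqrt g\,Xv_J}{\sqrt{Q_x(V)}},\qquad Q_x(V)=\sum_{K=1}^g\Big(\|Xv_K\|^2+\big(\mu\cdot(v_K-v_{\rm av})\big)^2\Big).$$

**Lemma A.1.** *Let $(W_l,V_l)$, $l\le M$, be independent copies of $(W,V)\in\mathbb R\times\mathbb R^D$, where $M\ge2$ and $\mathbb EW^2<\infty$. Let $F$ range over all maps $V\mapsto AV/\sqrt{Q(V)}$, where $A$ is linear with values in a Euclidean space and $Q$ is a quadratic form with $Q(V)\ge\|AV\|^2$. Then, for an absolute constant $C$,*
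$$\mathbb E\sup_F\Big\|\frac1M\sum_lW_lF(V_l)-\mathbb E[WF(V)]\Big\|\le CD\,\|W\|_{L^2}\sqrt{\frac{\log M}M}.$$

*Proof.* Testing against unit vectors reduces the claim to scalar functions $L/\sqrt Q\in[-1,1]$ with $L$ linear. These satisfy
$$\frac L{\sqrt Q}=\int_0^1\Big(\mathbf 1[L>r\sqrt Q]-\mathbf 1[-L>r\sqrt Q]\Big)dr.$$
Each event has the form $\{L>0\}\cap\{L^2-r^2Q>0\}$. It is the intersection of a halfspace in $V$ and a halfspace in $V\otimes V$. By Sauer's lemma, such events select at most $(M+1)^{D+D^2}$ subsets of the sample.

Conditional on the sample, the expected maximum of the absolute Rademacher sums of the $W_l$ over these subsets is at most
$$\Big(2\log\big(2(M+1)^{D+D^2}\big)\sum_lW_l^2\Big)^{1/2}.$$
Symmetrization and Jensen's inequality finish the proof. □

**Lemma A.2.** *Let $0\le\epsilon'<\epsilon<1$ and $B\ge1$, and let $\phi$ be admissible. Suppose that each unit target $t$ has a function $\Gamma_t$ with $\|\Gamma_t(V)\|_{L^2}\le B$ and the following property. For every $P$ and every $x\in\mathcal D_\kappa(t)$ there is $\lambda\ge1$ such that*
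$$\Big\|\mathbb E\Big[\Gamma_t(V)\sum_{J\le g}F_J^x(V)\Big]-\lambda\mathcal T_t(x)\Big\|\le\epsilon'\lambda.\tag{12}$$
*Then the conclusion of Theorem 2.4 holds whenever $g$ divides $m$ and $m\ge Cc_2^3n^2B^2\log(2m)$, where $C=C(\epsilon-\epsilon',\delta,g,k_1,k_2)$.*

*Proof.* First let $\phi$ be the identity. For a channel $J$ in a group with filters $V$, set
$$\gamma_J=\sum_iu_{iJ0}\,\Gamma_{t_i}(V).$$
The centered input of output normalization $i$ is a sum of $m/g$ independent group contributions. Each is the sum, over channels $J$ and offsets $q$, of $u_{iJq}\gamma_J$ times the translate of $F_J^x(V)$ by $q$.

We have $\mathbb E[u_{iJq}\gamma_J\mid V]=\mathbf 1[q=0]\,\Gamma_{t_i}(V)$, so the mean contribution is the expectation in (12). Also $\|u_{iJq}\gamma_J\|_{L^2}\le\sqrt{3c_2}\,B$. Apply Lemma A.1 to $F_J^x/\sqrt g$ for each of the $c_2gk_2$ triples $(i,J,q)$, and then use Markov's inequality. With probability at least $1-\delta$, the average contribution is within $(\epsilon-\epsilon')/2$ of its mean, simultaneously for all $i$, $P$ and $x$.

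For general $\phi$, we linearize as in Burkholz (2024). Choose $\beta$ with $\phi'(\beta)\ne0$, and use shifts $\beta$ and scales $s\gamma_J$ with $s\phi'(\beta)>0$. Standardized values $y$ satisfy $|y|\le\sqrt gP$. Hence
$$\frac{\phi(\beta+s\gamma_Jy)-\phi(\beta)}{s\phi'(\beta)}\to\gamma_Jy$$
uniformly as $s\to0$. Choose $s$ so that the additional error in the average contribution is at most $(\epsilon-\epsilon')/2$. Constants disappear under circular convolution followed by centering.

The centered input of output normalization $i$ is now a positive multiple of a vector within $\epsilon$ of the unit vector $\mathcal T_{t_i}(x)$. The cosine of their angle is at least $\sqrt{1-\epsilon^2}$. Taking $\gamma_i^{(2)}=\sqrt{1-\epsilon^2}$ and $\beta_i^{(2)}=0$ gives error at most $\epsilon$. □

### A.5 Proof of Theorem 2.4

We verify (12) for $g=1$ and $\epsilon'=\epsilon/2$. Put
$$b=1+\frac\kappa n,\qquad K=\frac{\sqrt{k_1}\,\kappa}b,\qquad\epsilon_0=\frac\epsilon{26},\qquad N=\lceil K/\epsilon_0^2\rceil.$$
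Since $s/(1+s)\le\log(1+s)$, we have $K\le\sqrt{k_1}H$.

**Step 1: A polynomial weight.** Let $T_N$ be the Chebyshev polynomial, and set
$$\Pi(\chi)=\sum_j\Pi_j\chi^j=\frac{1-T_N(1-2\chi)}{2N^2\chi}.$$
Then $\Pi(\sin^2\vartheta)=\sin^2(N\vartheta)/(N\sin\vartheta)^2$ is the normalized Fejér kernel. Thus $0\le\Pi(\chi)\le1/(N^2\chi)$ on $(0,1]$, and $\Pi\ge4/\pi^2$ on $[0,N^{-2}]$. The coefficients of $T_N(1-2\chi)$ alternate in sign, so $\sum_j|\Pi_j|\le T_N(3)\le6^N$.

For $\tau\sim N(0,1)$ and $r\ge0$, the generating function of the Hermite polynomials gives
$$\mathbb E\big[\tau\,\mathrm{He}_{2j+1}(\tau)e^{-r\tau^2/2}\big]=(-1)^j(2j+1)!!\,(1+r)^{-3/2}\Big(\frac r{1+r}\Big)^j.$$
Define $W=\sum_j(-1)^j\Pi_j\mathrm{He}_{2j+1}/(2j+1)!!$. Since $\|\mathrm{He}_{2j+1}\|_{L^2}=\sqrt{(2j+1)!}\le(2j+1)!!$, we have $\|W\|_{L^2}\le6^N$. Moreover,
$$L(r):=\mathbb E\big[\tau W(\tau)e^{-r\tau^2/2}\big]=(1+r)^{-3/2}\,\Pi\Big(\frac r{1+r}\Big),\qquad0\le rL(r)\le N^{-2}.\tag{13}$$

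**Step 2: The weighted average.** Rescale $x\in\mathcal D_\kappa(t)$ so that $y=Xt=\mathcal T_t(x)$ has norm one. Let $A=I+(b-1)tt^\top$. For a standard Gaussian $v$,
$$XAv/b=\tau y+Z,$$
where $\tau=t\cdot v$ and $Z$ is an independent centered Gaussian. By (11), the covariance $\Sigma$ of $Z$ has trace at most $K^2$.

Put $R_s=(I+s^2\Sigma)^{-1}$ and $r_s=s^2\,y^*R_sy$. Insert the identity $\xi/\|\xi\|=\sqrt{2/\pi}\int_0^\infty\xi e^{-s^2\|\xi\|^2/2}ds$, and integrate first over $Z$ and then over $\tau$:
$$\mathbb E\big[W(\tau)F_1^x(Av)\big]=\sqrt{\frac2\pi}\int_0^\infty\sqrt{\det R_s}\;L(r_s)\,R_sy\,ds.\tag{14}$$
Split the integral at $s_0=\epsilon_0/K\ge1/N$, and let $\lambda_0=\int_0^{s_0}\sqrt{\det R_s}\,L(r_s)\,ds$. On $[0,1/N]$ we have $\det R_s\ge e^{-1}$ and $r_s\le N^{-2}$. Hence
$$\lambda_0\ge\frac1N\cdot e^{-1/2}\cdot2^{-3/2}\cdot\frac4{\pi^2}\ge\frac1{12N}.$$
For $s\le s_0$ we have $\|R_sy-y\|\le\epsilon_0^2$. This part of the integral is therefore within $\epsilon_0^2\lambda_0$ of $\lambda_0y$.

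The eigenvalues of $R_s$ lie in $(0,1]$, so both $\det R_s$ and $\|R_sy\|^2$ are at most $y^*R_sy=r_s/s^2$. By (13), the remaining part has norm at most
$$\int_{s_0}^\infty\frac{ds}{N^2s^2}\le\frac{\epsilon_0}N\le12\epsilon_0\lambda_0.$$
The integral in (14) is thus within $\epsilon\lambda_0/2$ of $\lambda_0y$.

**Step 3: Removing the stretch.** Let $d=nk_1$. With respect to the uniform measure on the sphere, the direction $\Theta=Av/|Av|$ has density
$$D(\theta)=b^{-1}|A^{-1}\theta|^{-d}\le b^{d-1}.$$
For a filter with direction $\theta$, define
$$\Gamma_t=16N\,D(\theta)\,\mathbb E[W(\tau)\mid\Theta=\theta].$$
The feature $F_1^x$ depends only on the direction of its filter. Hence $\mathbb E[\Gamma_t(v)F_1^x(v)]$ is $16N$ times (14). This proves (12) with $\lambda=16N\sqrt{2/\pi}\,\lambda_0\ge1$.

By Jensen's inequality, $\|\Gamma_t\|_{L^2}\le16N6^Nb^{d/2}\le e^{C(1+H)}$. Lemma A.2 completes the proof. □

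### A.6 Proof of Corollary 2.5

In Section A.1, let the sinusoid run along the batch axis and be constant in space, with $\omega$ equal to $2\pi$ divided by the batch size. Then $\hat v_J=v_J^+$ for every kernel, so no limit in $P$ is needed. Section A.3 applies unchanged. Sections A.4 and A.5 apply with all averages taken over the batch and the pixels, since standardized values remain bounded at each fixed size. □

### A.7 Proof of Theorem 2.6

Rescale $x\in\mathcal D_\kappa(t)$ so that $y=Xt$ has norm one. Apply an orthogonal transformation across the group to obtain independent standard Gaussians $v_1',\dots,v_g'$ with $v_1'=g^{-1/2}\sum_Jv_J$. Then $Q:=Q_x(V)=\sum_JQ_J$, where
$$Q_J=v_J'^\top\Sigma_Jv_J',\qquad\Sigma_1=X^*X,\qquad\Sigma_J=X^*X+\mu\mu^\top\quad(J\ge2).$$
Writing $Z=Xv_1'$, we have $\sum_JF_J^x=gZ/\sqrt Q$.

The number $\lambda_0=\mathbb EQ^{-1/2}$ is finite, because $Q$ dominates a positive multiple of a $\chi^2_2$ variable. Gaussian integration by parts in $v_1'$ gives
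$$\mathbb E\big[(t\cdot v_1')Z/\sqrt Q\big]=(\lambda_0I-\Delta)y,\qquad\Delta=\mathbb E\big[Q^{-3/2}ZZ^*\big]\succeq0.\tag{15}$$

We claim that $\mathrm{tr}\,\Delta\le\lambda_0/g$. For every $s>0$,
$$\mathbb E\big[Q_Je^{-s^2Q/2}\big]=\mathrm{tr}\big(\Sigma_J(I+s^2\Sigma_J)^{-1}\big)\,\mathbb Ee^{-s^2Q/2}.$$
The right side is smallest for $J=1$, since $\Sigma_1\preceq\Sigma_J$. Integrating against $s^2\,ds$ shows that $\mathbb E[Q_1Q^{-3/2}]\le\mathbb E[Q_JQ^{-3/2}]$ for all $J$. The left side is $\mathrm{tr}\,\Delta$, and the right sides sum to $\lambda_0$. This proves the claim.

The spectrum of $\lambda_0I-\Delta$ therefore lies in $[\lambda_0(1-1/g),\lambda_0]$. With $\lambda_1=\lambda_0(1-\frac1{2g})$, the vector in (15) is within $\lambda_1/(2g-1)$ of $\lambda_1y$.

By Jensen's inequality and (11), $\lambda_0\ge1/(\kappa\sqrt{gk_1})$. Take $\Gamma_t(V)=\kappa\sqrt{k_1}\;t\cdot v_1'$. Then (12) holds with
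$$\epsilon'=\frac1{2g-1},\qquad B=\kappa\sqrt{k_1},\qquad\lambda=gB\lambda_1\ge\tfrac34\sqrt g\ge1.$$
Lemma A.2 completes the proof. □

### A.8 Proof of Proposition 2.7

For $z\in\mathbb R^n$, consider $x(p)=(-1)^{p_1}z$. Then
$$\mathrm{IN}(v_J*x)(p)=(-1)^{p_1}\,\mathrm{sign}(\tilde v_J\cdot z),\qquad\tilde v_J=\sum_q(-1)^{q_1}v_{Jq}\sim N(0,k_1I_n).$$
Put $\tilde w_J=\tilde v_J/(t\cdot\tilde v_J)-t$ and $r_0=2/\kappa$. Since $\mathbb E[1/\chi^2_{n-1}]=1/(n-3)$, we have $\mathbb E|\tilde w_J|^{-1}\le(n-3)^{-1/2}$. By Markov's inequality, $\sum_Jr_0/|\tilde w_J|<1$ with the stated probability.

Bang's (1951) plank theorem states that slabs covering a Euclidean unit ball have total width at least $2$. The slabs $\{a\in t^\perp:|a\cdot\tilde w_J|\le r_0\}$ have total width below $2$, so some $a$ with $|a|\le1$ avoids all of them.

The two inputs with $z=a\pm r_0t$ lie in $\mathcal D_\kappa(t)$ and have identical first-layer outputs. Their target values are opposite unit vectors. Any common output is at distance at least $1$ from one of them. □
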